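\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{amsmath}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{pro}{\bf Proposition}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Resonance and convergence of cyclic relaxed projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex set, weighted projections, relaxation, reflection, resonance}

\begin{abstract}
We study weighted averages of relaxed projections in finite dimension when the
relaxation may approach or equal 2. The sets are visited cyclically, with
coefficients bounded away from zero. For two sets we find a necessary and
sufficient condition for convergence on every pair of intersecting closed convex
sets, from every starting point and time. It suffices to test two lines in the
plane, and the resulting condition is arithmetic. For three or more sets we find
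a necessary and sufficient condition for sequential schemes with recurrent
parameters, and we show that no fixed dimension suffices as a test.
\end{abstract}
\maketitle

\section{Introduction and preliminaries}

A common point of several convex sets can be approximated by composing and
averaging relaxed projections. The general theory is presented in \cite{BB}. In
finite dimension convergence is well understood when the relaxation parameters
stay away from 0 and 2; see \cite{AC} and the more recent account in \cite{CRZ}.
Bauschke and Borwein \cite[Thm 3.20(ii)]{BB} let the parameters approach 2,
provided that a certain series diverges, and Szwarc \cite{S} weakened their
condition. A series condition for two affine subspaces, only one of whose
projections is relaxed, is given in \cite{T}. Examples of irregular behaviour
near the value 2 appear in \cite{BT}.

We determine how far the condition of \cite{S} can be weakened under cyclic
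control, in the sense of (\ref{cyc}) below. For two sets we obtain the exact
condition (Theorem 1). The main step is to show that coefficients which fail for
some pair of convex sets already fail for two lines in the plane. The answer
depends on the arithmetic of the times at which the relaxation is below 2. For
instance, reflect alternately in two sets, and replace the reflection by the
projection at selected times. The algorithm always converges if these times are
the squares, but not if they are the Fibonacci numbers. Theorem 2 gives the sharp
bound on the ratios of consecutive gaps between such times. For any number of
sets we obtain the exact condition for sequential schemes with recurrent
parameters (Theorem 3). With three or more sets the dimension needed for a
counterexample is unbounded, even for periodic parameters (Theorem 4).

Let $C_1,\ldots,C_N\subset\mathbb R^d$, $N\ge2$, be closed convex sets with
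nonempty intersection $C$. By a \emph{family} we always mean sets of this kind.
Let $P_i=P_{C_i}$ be the projection onto $C_i$ and $R_i=2P_i-I$ the reflection.
The reflections are nonexpansive and
\begin{equation}\label{vi}
\langle x-P_ix,\,y-P_ix\rangle\le0,\qquad x\in\mathbb R^d,\ y\in C_i.
\end{equation}
As in \cite{S}, let $\mathcal B$ consist of all $\beta=(\beta_1,\ldots,\beta_N)$
with $\beta_i\ge0$ and $\sum_i\beta_i\le2$, and consider the nonexpansive
operators
$$Q_\beta=I-\sum_{i=1}^N\beta_i(I-P_i),\qquad\beta\in\mathcal B.$$
A \emph{scheme} is a sequence $\beta^{(n)}\in\mathcal B$, $n\ge1$. An
\emph{orbit} is a sequence
$$x^{(n)}=Q_{\beta^{(n)}}(x^{(n-1)}),\qquad n>m,$$
where both $m\ge0$ and $x^{(m)}$ are arbitrary, as in \cite[Prop. 2]{S}. The
scheme \emph{converges} for a family if every orbit tends to a point of $C$. It
is \emph{universal} if it converges for every family of $N$ sets in every
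$\mathbb R^d$.

Let $[n]\in\{1,\ldots,N\}$ be the residue of $n$ modulo $N$. We call a scheme
\emph{cyclic} if for some $\delta>0$
\begin{equation}\label{cyc}
\beta^{(n)}_{[n]}\ge\delta,\qquad n\ge1.
\end{equation}
The other coefficients are unrestricted. If they all vanish, the scheme is
\emph{sequential} and we write $\alpha_n=\beta^{(n)}_{[n]}$. For a cyclic scheme
put
$$\varepsilon_n=2-\sum_{i=1}^N\beta^{(n)}_i\in[0,2-\delta].$$

\noindent{\bf Remark.} By \cite[Thm 3]{S} a cyclic scheme is universal if
$\inf\varepsilon_n>0$. For sequential cyclic schemes the hypotheses of
\cite[Thm 3.20(ii)]{BB} and of \cite[Thm 2, Cor. 1]{S} all require
\begin{equation}\label{old}
\sum_n\min\{\varepsilon_{n+1},\ldots,\varepsilon_{n+N}\}=+\infty.
\end{equation}
We will exhibit universal schemes for which every term of this series is zero.

\section{Auxiliary results}

We begin with the identity behind \cite[Prop. 1]{S}. The first sum on the right
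is discarded there. Here it will measure how far the convex sets are from acting
as linear subspaces.

\begin{pro}\label{energy}
Let $\beta\in\mathcal B$, $\varepsilon=2-\sum_i\beta_i$, $x\in\mathbb R^d$,
$r_i=x-P_ix$ and $c\in C$. Then
\begin{multline}\label{id}
\|x-c\|^2-\|Q_\beta(x)-c\|^2=2\sum_i\beta_i\langle r_i,P_ix-c\rangle\\
+\varepsilon\sum_i\beta_i\|r_i\|^2+\sum_{i<j}\beta_i\beta_j\|r_i-r_j\|^2,
\end{multline}
and all terms on the right are nonnegative.
\end{pro}
\begin{proof}
The left side equals $2\sum_i\beta_i\langle r_i,x-c\rangle-\|\sum_i\beta_ir_i\|^2$.
Substitute $x-c=r_i+(P_ix-c)$ and
$$\Big\|\sum_i\beta_ir_i\Big\|^2=(2-\varepsilon)\sum_i\beta_i\|r_i\|^2
-\sum_{i<j}\beta_i\beta_j\|r_i-r_j\|^2.$$
Nonnegativity follows from (\ref{vi}).
\end{proof}

Thus $\|x^{(n)}-c\|$ is nonincreasing along an orbit, and each term on the right
of (\ref{id}) is summable in $n$. In particular all cluster points of an orbit
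have the same distance from $c$, and an orbit with a cluster point in $C$
converges to that point.

\medskip
\noindent{\bf Remark.} We will use the perturbation argument of
\cite[Prop. 2]{S} in the following form. If a scheme converges for a family, then
for any sequence $v^{(n)}$
\begin{equation}\label{pert}
\sum_n\|v^{(n)}-Q_{\beta^{(n)}}(v^{(n-1)})\|<\infty
\quad\Longrightarrow\quad d(v^{(n)},C)\to0.
\end{equation}
Indeed, by nonexpansiveness the distance between $v^{(n)}$ and the orbit started
from $v^{(m)}$ at time $m$ never exceeds the $m$th tail of the series.
\medskip

Recall that a nonexpansive map of a compact metric space onto itself is an
isometry, and that an isometry of a compact metric space into itself is onto
\cite[Thms 1.6.14, 1.6.15]{BBI}. It is classical that nonexpansive dynamics is
affine on the convex hull of a limit set (cf. \cite{DS}). We need the following
version for projections.

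\begin{pro}\label{limit}
Let $x^{(n)}$ be an orbit of a cyclic scheme. Let $\Omega_i$ be the set of cluster
points of its subsequence with $n\equiv i\pmod N$. Then
$$x^{(n)}-R_{[n]}x^{(n-1)}\to0,\qquad R_i(\Omega_{i-1})=\Omega_i\quad(1\le i\le N).$$
Moreover there are affine subspaces $F_i$ such that $P_i=P_{F_i}$ on
$\conv\Omega_{i-1}$. In particular $R_i$ is an affine isometry on that set.
\end{pro}
\begin{proof}
With $i=[n]$ and $r_j=x^{(n-1)}-P_jx^{(n-1)}$ we have
$$x^{(n)}-R_ix^{(n-1)}=\varepsilon_nr_i+\sum_j\beta_j^{(n)}(r_i-r_j).$$
The coefficients on the right add up to 2. By the Cauchy--Schwarz inequality and
(\ref{cyc}), the squared norm of this vector is at most $2/\delta$ times the right
side of (\ref{id}), so it tends to zero. Boundedness of the orbit and continuity
give $R_i(\Omega_{i-1})=\Omega_i$.

The nonexpansive map $R_N\cdots R_1$ sends the compact set $\Omega_0=\Omega_N$
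onto itself, hence isometrically. Therefore each $R_i$ is isometric on
$\Omega_{i-1}$. Let $x=\sum t_kx_k$ be a convex combination of points of
$\Omega_{i-1}$, and let $y_k=R_ix_k$. Then
\begin{align*}
\Big\|R_ix-\sum_kt_ky_k\Big\|^2
&=\sum_kt_k\|R_ix-y_k\|^2-\sum_{k<l}t_kt_l\|y_k-y_l\|^2\\
&\le\sum_kt_k\|x-x_k\|^2-\sum_{k<l}t_kt_l\|x_k-x_l\|^2=0.
\end{align*}
So $R_i$ and $P_i$ are affine on $K=\conv\Omega_{i-1}$. Let $F_i$ be the affine
hull of $P_i(K)\subset C_i$. If $x$ is in the relative interior of $K$, then
$P_ix$ is in the relative interior of $P_i(K)$. By (\ref{vi}) the vector $x-P_ix$
is then perpendicular to $F_i$, that is $P_ix=P_{F_i}x$. By continuity this holds
on all of $K$.
\end{proof}

The last tool concerns a linear recursion in the plane. It is the gradient
algorithm of adaptive control, which is usually studied under persistent
excitation (see \cite{BS}). Measuring time by accumulated damping, as we do, is
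familiar from the damped oscillator \cite{HKT}. Write
$$m\prec n\quad\text{if}\quad m<n\ \text{ and }\sum_{m<k<n}\varepsilon_k<1.$$
Since $\varepsilon_n\le2$, for every $k$ we have
\begin{equation}\label{three}
\sum_{n:\,k\prec n}\varepsilon_n\le3,\qquad\sum_{m:\,m\prec k}\varepsilon_m\le3.
\end{equation}

\begin{pro}\label{plane}
Let $0\le\varepsilon_n\le2-\delta$, where $\delta>0$. Let $u_n$ be unit vectors in
$\mathbb R^2$, and $s_{mn}=|\sin\angle(u_m,u_n)|$. All solutions of
$$y_n=y_{n-1}-\varepsilon_n\langle y_{n-1},u_n\rangle u_n,$$
started at any time, tend to zero if and only if
$$D:=\sum_{m\prec n}\varepsilon_m\varepsilon_ns_{mn}^2=+\infty.$$
\end{pro}
\begin{proof}
Put $\rho_n=\langle y_{n-1},u_n\rangle$. Then
\begin{equation}\label{loss}
\|y_{n-1}\|^2-\|y_n\|^2=\varepsilon_n(2-\varepsilon_n)\rho_n^2\ge\delta\varepsilon_n\rho_n^2.
\end{equation}
The sine of the angle is a metric on lines through the origin. Applying this to
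the lines $\mathbb Ru_m$, $\mathbb Ru_n$ and $y^\perp$ we get
\begin{equation}\label{tri}
\big||\langle y,u_m\rangle|-|\langle y,u_n\rangle|\big|\le\|y\|s_{mn}
\le|\langle y,u_m\rangle|+|\langle y,u_n\rangle|.
\end{equation}

Suppose that a solution satisfies $\|y_n\|\ge c>0$ for $n\ge m_0$. For
$m_0<m\prec n$, formula (\ref{tri}) with $y=y_{m-1}$ gives
$$cs_{mn}\le|\rho_m|+|\rho_n|+\sum_{m\le k<n}\varepsilon_k|\rho_k|,$$
and hence
$$c^2s_{mn}^2\le3\rho_m^2+3\rho_n^2+9\sum_{m\le k<n}\varepsilon_k\rho_k^2.$$
In the last sum $k\prec n$ and $m\prec k+1$. Multiply by
$\varepsilon_m\varepsilon_n$ and sum. By (\ref{three}) the right side contributes
at most $99\sum_k\varepsilon_k\rho_k^2$, which is finite by (\ref{loss}). The
terms of $D$ with $m\le m_0$ add up to at most $6m_0$. Thus $D<\infty$.

Conversely let $D<\infty$. If $\sum\varepsilon_n<\infty$, a nonzero solution
started late enough stays away from zero, because
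$\|y_n\|\ge(1-\varepsilon_n)\|y_{n-1}\|$. So assume $\sum\varepsilon_n=\infty$. We
first construct a slowly varying direction which is almost orthogonal to the
vectors $u_n$.

Put $t_n=\varepsilon_1+\ldots+\varepsilon_n$, let $u(t)=u_n$ for
$t_{n-1}\le t<t_n$, and let
$$\omega(h)^2=\int_0^\infty\sin^2\angle(u(t),u(t+h))\,dt.$$
We have $\int_0^1\omega^2\le D$. Minkowski's inequality gives
$\omega(6h)\le6\omega(h)$, so $\int_0^6\omega^2<\infty$. Cut the positive integers
into consecutive blocks $J_j$ with $1\le\sum_{n\in J_j}\varepsilon_n<3$. Then
$$\sum_j\sum_{m\in J_j}\varepsilon_m\sum_{n\in J_j\cup J_{j+1}}\varepsilon_ns_{mn}^2
\le2\int_0^6\omega(h)^2\,dh<\infty.$$
Choose $m_j\in J_j$ minimizing the innermost sum, and denote the minimum by
$a_j^2$, with $a_j\ge0$. Thus $\sum a_j^2<\infty$. Below, averages over a block are
taken with weights proportional to $\varepsilon_n$. Averaging
$s_{m_jm_{j+1}}\le s_{m_jn}+s_{m_{j+1}n}$ over $n\in J_{j+1}$ yields
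$$s_{m_jm_{j+1}}\le b_j:=a_j+a_{j+1}.$$
Choose unit vectors $v_j\perp u_{m_j}$ with $\langle v_j,v_{j+1}\rangle\ge0$. Then
\begin{equation}\label{turn}
v_{j+1}-v_j=p_jv_j+q_ju_{m_j},\qquad|q_j|\le b_j,\quad|p_j|\le b_j^2.
\end{equation}

Start a solution from $v_l$ just before the block $J_l$. Let $\eta_{l-1}=v_l$, and
let $\eta_j$ be its value at the end of $J_j$ for $j\ge l$. Put
$f_j=(\sum_{n\in J_j}\varepsilon_n\rho_n^2)^{1/2}$. By (\ref{loss}) we have
$\|\eta_j\|\le1$ and $\sum_{j\ge l}f_j^2\le1/\delta$. The Cauchy--Schwarz
inequality gives
$$|\langle\eta_j-\eta_{j-1},v_j\rangle|\le a_jf_j,\qquad
\|\eta_j-y_{n-1}\|\le\sqrt3f_j\quad(n\in J_j).$$
By (\ref{tri}) we get
$|\langle\eta_j,u_{m_j}\rangle|\le|\rho_n|+\sqrt3f_j+s_{m_jn}$ for $n\in J_j$.
Averaging yields $|\langle\eta_j,u_{m_j}\rangle|\le3f_j+a_j$. Together with
(\ref{turn}) these estimates imply
$$|\langle\eta_j,v_{j+1}\rangle-\langle\eta_{j-1},v_j\rangle|\le4b_jf_j+2b_j^2.$$
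The sum of the right side over $j\ge l$ is at most
$$4\Big(\delta^{-1}\sum_{j\ge l}b_j^2\Big)^{1/2}+2\sum_{j\ge l}b_j^2,$$
which is less than $1/2$ for large $l$. Since $\langle\eta_{l-1},v_l\rangle=1$, we
then have $\|\eta_j\|\ge1/2$ for all $j\ge l$.
\end{proof}

\section{Main result}

\begin{thm}\label{main}
Let $N=2$ and let $\beta^{(n)}$ be a cyclic scheme. Put
$\gamma_n=\beta^{(n)}_{[n+1]}$ and
$$D(\theta)=\sum_{m\prec n}\varepsilon_m\varepsilon_n\sin^2\big((n-m)\theta\big).$$
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] The scheme is universal.
\item[(ii)] The scheme converges for every pair of lines through the origin of
$\mathbb R^2$, distinct or not.
\item[(iii)] $\sum_n\varepsilon_n=+\infty$, and $\sum_n\gamma_n+D(\theta)=+\infty$
for every $0<\theta<\pi$.
\end{enumerate}
\end{thm}

\noindent{\bf Remark.} When $\sum\gamma_n<\infty$, we may call $\theta$ a
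resonance if $D(\theta)<\infty$. The proof shows that two lines meeting at this
angle form a counterexample.

For instance, consider the sequential scheme with $\alpha_n=2-1/n$ for $n\in A$
and $\alpha_n=2-1/n^2$ for $n\notin A$. If $A$ consists of the multiples of 3, then
$D(\pi/3)\le6\sum n^{-2}$ by (\ref{three}). So the scheme is not universal,
although $\sum\alpha_n(2-\alpha_n)$ diverges for each of the two sets separately.
Now let $A$ consist of all $n\equiv0,2\pmod5$. For $0<\theta<\pi$ the numbers
$2\theta$ and $3\theta$ are not both multiples of $\pi$. Hence the sum of
$\sin^2((n-m)\theta)$ over any three consecutive elements $n$ of $A$ is bounded
below by a positive constant depending only on $\theta$. Since $m\prec n$ for
$m<n\le2m$, we obtain $D(\theta)=\infty$, and the scheme is universal. Condition
(\ref{old}) fails in both cases.

\begin{proof}
We first show that (ii) and (iii) are equivalent. If the lines coincide, the $n$th
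step multiplies the normal component by $\varepsilon_n-1$. Since
$(\varepsilon_n-1)^2=1-\varepsilon_n(2-\varepsilon_n)$ and
$\varepsilon_n\le2-\delta$, the scheme converges if and only if
$\sum\varepsilon_n=\infty$.

Let the oriented angle from the line $C_2$ to the line $C_1$ be
$\theta\in(0,\pi)$. Then $\|P_1x-P_2x\|=\|x\|\sin\theta$. The last term of
(\ref{id}) shows that $\sum\gamma_n\|x^{(n-1)}\|^2<\infty$, so the scheme converges
if $\sum\gamma_n=\infty$. Assume that $\sum\gamma_n<\infty$. The operator
$Q_{\beta^{(n)}}$ differs by $\gamma_n(P_{[n+1]}-P_{[n]})$ from
$$I-(2-\varepsilon_n)(I-P_{[n]})=R_{[n]}\big(I-\varepsilon_n(I-P_{[n]})\big).$$
By (\ref{pert}), used in both directions, we may therefore assume that
$\gamma_n=0$ for all $n$, with the same $\varepsilon_n$.

Now unfold the reflections, as for a billiard in a wedge. Put
$$U_n=R_{[1]}R_{[2]}\cdots R_{[n]},\qquad y_n=U_nx^{(n)}.$$
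Then $y_n$ satisfies the recursion of Proposition \ref{plane}, where $u_n$ is a
unit normal to the line $\ell_n=U_{n-1}C_{[n]}=U_nC_{[n]}$. The oriented angle from
$C_{[n]}$ to $C_{[n+1]}$ is $(-1)^n\theta$, and $\det U_n=(-1)^n$. So the angle
from $\ell_n$ to $\ell_{n+1}$ is $\theta$ modulo $\pi$, and
$s_{mn}=|\sin((n-m)\theta)|$. Hence the scheme converges for these lines if and
only if $D(\theta)=\infty$. This proves the equivalence.

Clearly (i) implies (ii). For the converse we show that an orbit forces the two
convex sets to have flat pieces.

\begin{lem}\label{flat}
Let $N=2$ and let $x^{(n)}$ be an orbit of a cyclic scheme with
$\sum\varepsilon_n=\infty$. After moving the origin to a suitable point of $C$,
there are a cluster point $z$ of the orbit, a linear subspace $V$ containing $z$,
linear subspaces $L_1,L_2\subset V$ and a number $\kappa>0$ such that for $i=1,2$
\begin{enumerate}
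\item[(a)] $\{y\in L_i:\|y\|\le\kappa\}\subset C_i$,
\item[(b)] $P_V(C_i)\subset L_i$,
\item[(c)] $P_iz=P_{L_i}z$.
\end{enumerate}
\end{lem}
\begin{proof}
By (\ref{id}) and (\ref{cyc}) we have
$\sum\varepsilon_nd^2(x^{(n-1)},C_{[n]})<\infty$. So these distances tend to zero
along a subsequence, and one of the sets $\Omega_0\cap C_1$, $\Omega_1\cap C_2$ is
nonempty. The two cases are symmetric. Let $z\in\Omega_0\cap C_1$.

Put $T=R_2R_1$ and let $Z\subset\Omega_0$ be the closure of $\{T^kz:k\ge0\}$. By
Proposition \ref{limit} the map $T$ is an isometry of the compact set $Z$ into
itself, so $T(Z)=Z$. Let
$$K_0=\conv Z,\qquad K_1=\conv R_1(Z).$$
Then $R_1:K_0\to K_1$ and $R_2:K_1\to K_0$ are surjective affine isometries. Since
$R_1z=z$, we have $z\in K_0\cap K_1$. Let $c_j$ be the centroid of $K_j$ with
respect to Lebesgue measure on its affine hull. It lies in the relative interior
of $K_j$. We have $R_1c_0=c_1$ and $R_2c_1=c_0$, and therefore
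$$c:=\tfrac12(c_0+c_1)=P_1c_0=P_2c_1\in C.$$

We claim that $c_0=c_1=c$. All points of $Z$ are at the same distance from $c$,
being cluster points of the orbit. They are also at the same distance from $c_0$,
because $T$ is an isometry of $K_0$ fixing $c_0$. Hence the affine function
$\varphi(x)=\langle x-c,c_0-c\rangle$ is constant on $Z$, and so on $K_0$. From
$R_1z=z$ we get $\|z-c_0\|=\|z-c_1\|$, which means $\varphi(z)=0$. Thus
$\|c_0-c\|^2=\varphi(c_0)=0$, as claimed.

Move the origin to $c$. Then $K_j$ is a neighbourhood of 0 in its linear span
$W_j$. On $K_{i-1}$ the projection $P_i$ agrees with a linear map
$A_i:W_{i-1}\to\mathbb R^d$. Put
$$V=W_0+W_1,\qquad L_i=A_i(W_{i-1}),\qquad M_i=(I-A_i)(W_{i-1}).$$
The sum and the difference of $A_iw$ and $w-A_iw$ are $w$ and $(2A_i-I)w$. The map
$2A_i-I$ sends $W_{i-1}$ onto the other one of the spaces $W_0,W_1$. Consequently
$L_i+M_i=V$ for both $i=1$ and $i=2$.

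The set $A_i(K_{i-1})\subset C_i$ is a neighbourhood of 0 in $L_i$, which gives
(a). Let $w\in W_{i-1}$ and $y\in C_i$. For small $t$ of either sign we have
$tw\in K_{i-1}$, so (\ref{vi}) yields
$$t\,\langle w-A_iw,\,y-tA_iw\rangle\le0.$$
It follows that $C_i\perp M_i$. By (a) the sum $V=L_i\oplus M_i$ is then
orthogonal. This proves (b), and shows that $A_i=P_{L_i}$ on $W_{i-1}$. As
$z\in K_0\cap K_1$, we obtain (c).
\end{proof}

We now complete the proof of Theorem \ref{main}. Assume (ii). By Jordan's theorem
on two subspaces (see \cite{H}), a pair of linear subspaces of a Euclidean space
is an orthogonal sum of pairs of distinct lines in planes and of pairs of
subspaces of one-dimensional spaces. Each pair of the latter kind is a summand of
a pair of equal or perpendicular lines in the plane. Hence the scheme converges
for every pair of linear subspaces. Also $\sum\varepsilon_n=\infty$, by (iii).

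Let $x^{(n)}$ be an orbit for an arbitrary family $C_1,C_2$, and apply Lemma
\ref{flat}. For $x\in\mathbb R^d$ put $r_i=x-P_ix$. By (a) and (\ref{vi}) we have
$\langle r_i,y\rangle\le\langle r_i,P_ix\rangle$ for all $y\in L_i$ with
$\|y\|\le\kappa$. By (b) we have $P_VP_ix=P_{L_i}P_ix$. Therefore
$$\|P_VP_ix-P_{L_i}P_Vx\|=\|P_{L_i}r_i\|\le\kappa^{-1}\langle r_i,P_ix\rangle.$$
Let $Q^L_\beta$ denote the operators of the family $L_1,L_2$, and put
$v^{(n)}=P_Vx^{(n)}$. Taking $x=x^{(n-1)}$ we obtain
$$\|v^{(n)}-Q^L_{\beta^{(n)}}(v^{(n-1)})\|
\le\kappa^{-1}\sum_{i=1}^2\beta_i^{(n)}\langle r_i,P_ix^{(n-1)}\rangle.$$
The right side is summable, by (\ref{id}) with $c=0$. Now (\ref{pert}) gives
$d(v^{(n)},L_1\cap L_2)\to0$. The point $z=P_Vz$ is a cluster point of $v^{(n)}$,
so $z\in L_1\cap L_2$. By (c) we get $z\in C$, and hence $x^{(n)}\to z$.
\end{proof}

\noindent{\bf Example.} Assumption (\ref{cyc}) cannot be omitted. Consider the
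sequential scheme in which $\alpha_n$ repeats the pattern $2,0,1,2,0,1$. One
period is the map $P_2R_2P_1R_1$. For linear subspaces it equals $P_2P_1$, so (ii)
holds. For $C_1=(-\infty,0]$ and $C_2=[0,\infty)$ the orbit of $x^{(0)}=1$
oscillates between $1$ and $-1$.

\section{Sparse projections}

For a set $E=\{n_1<n_2<\ldots\}$ of positive integers, let $\mathcal S(E)$ be the
sequential scheme with $\alpha_n=1$ for $n\in E$ and $\alpha_n=2$ otherwise. It
projects at the times in $E$ and reflects at all other times. Let
$g_k=n_{k+1}-n_k$. If all $g_k\ge2$, every term of (\ref{old}) vanishes.

\begin{cor}\label{gaps}
Let $N=2$. The scheme $\mathcal S(E)$ is universal if and only if
$$\sum_{k=1}^\infty\sin^2(g_k\theta)=+\infty\qquad\text{for every }0<\theta<\pi.$$
\end{cor}
\begin{proof}
Here $\varepsilon_n$ is the indicator of $E$, and $n_k\prec n_l$ holds exactly when
$l=k+1$. So the series is $D(\theta)$.
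\end{proof}

\noindent{\bf Example.} For the squares we have $g_k=2k+1$. If
$\sin(g_k\theta)\to0$, then $\sin2\theta=0$. But at $\theta=\pi/2$ all terms equal
1. Thus the scheme is universal. For the Fibonacci numbers the gaps are again
Fibonacci numbers. At $\theta=\pi(\sqrt5-1)/2$ the terms decay geometrically, so
the scheme is not universal.
\medskip

The next theorem shows that, for given positive integers $a_k$, a universal scheme
$\mathcal S(E)$ with $g_{k+1}\ge a_kg_k$ exists if and only if
$\sum a_k^{-2}=\infty$. The two Diophantine arguments are of a kind standard for
lacunary trigonometric series (cf. \cite{ET}).

\begin{thm}\label{sparse}
Let $N=2$.
\begin{enumerate}
\item[(i)] If $\mathcal S(E)$ is universal, then $\sum_k(g_k/g_{k+1})^2=+\infty$.
\item[(ii)] If $g_{k+1}=a_kg_k+1$, where $a_k$ are positive integers and
$\sum_ka_k^{-2}=+\infty$, then $\mathcal S(E)$ is universal.
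\end{enumerate}
\end{thm}
\begin{proof}
(i) Suppose that the series converges. Choose $l$ such that $g_l\ge3$ and
$g_{k+1}\ge2g_k$ for $k\ge l$. Put $\theta_{l-1}=\pi/2$. For $k\ge l$ let
$\theta_k$ be a multiple of $\pi/g_k$ nearest to $\theta_{k-1}$. Then
$|\theta_k-\theta_{k-1}|\le\pi/(2g_k)$, so $\theta_k$ has a limit $\theta$ and
$$|\theta-\theta_k|\le\pi/g_{k+1},\qquad k\ge l-1.$$
Hence $0<\theta<\pi$ and $|\sin(g_k\theta)|\le\pi g_k/g_{k+1}$ for $k\ge l$. By
Corollary \ref{gaps} the scheme is not universal.

(ii) Suppose that $\sum\sin^2(g_k\theta)<\infty$ for some $0<\theta<\pi$. Since
$\theta=g_{k+1}\theta-a_kg_k\theta$, we have
$$\sin\theta\le|\sin(g_{k+1}\theta)|+a_k|\sin(g_k\theta)|.$$
The first term on the right tends to zero. Thus
$|\sin(g_k\theta)|\ge(\sin\theta)/(2a_k)$ for large $k$, a contradiction.
\end{proof}

For $a_k=\lceil\sqrt k\,\rceil$ we obtain a universal scheme with
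$g_{k+1}/g_k\to\infty$. Among its first $n$ steps only $O(\log n/\log\log n)$ are
projections.

\medskip
\noindent{\bf Remark.} As noted in \cite{S}, the results of that paper hold also
for firmly nonexpansive mappings in place of projections. Theorem \ref{main} does
not, so no argument valid for all such mappings can reach the exact condition.

To see this, let $E$ consist of all $n\equiv0,2\pmod5$. The gaps are 2 and 3, so
$\mathcal S(E)$ is universal. A period of ten steps contains six reflections.
Number them in order by $j\in\mathbb Z_6$, and let $e_j$ be an orthonormal basis of
$\mathbb R^6$. Define $S_i0=0$. Put $S_ie_{j-1}=e_j$ if the $j$th reflection has
index $i$, and $S_ie_j=e_j$ if the step following it is a projection with index
$i$. These rules are consistent, because a projection is always followed by a
reflection with the other index. They define nonexpansive maps, which extend to
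$\mathbb R^6$ by Kirszbraun's theorem. The mappings $T_i=(I+S_i)/2$ are firmly
nonexpansive and fix 0. With $T_i$ in place of $P_i$, the orbit of $e_0$ runs
through the six basis vectors forever.

\section{More than two sets}

Let $N\ge2$ be arbitrary. A sequential cyclic scheme is \emph{recurrent} if there
are multiples $m_k\to\infty$ of $N$ such that $\alpha_{m_k+n}\to\alpha_n$ for every
$n\ge1$. Periodic schemes are recurrent.

Let $E$ be a set of positive integers. An \emph{obstruction} for $E$ consists of
maps $\sigma_1,\ldots,\sigma_N$ of a set $X$ into itself with
$\sigma_i^2=\mathrm{id}$, and of a nonconstant sequence $\xi_0,\xi_1,\ldots$ in $X$
such that
$$\xi_n=\sigma_{[n]}(\xi_{n-1})\quad(n\ge1),\qquad\xi_n=\xi_{n-1}\quad(n\in E).$$
It is \emph{finite} if $X$ is finite. In that case $\xi_n$ is periodic, since
$\sigma_N\cdots\sigma_1$ is a permutation. It is \emph{affine} if $X=\mathbb R^d$
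and the $\sigma_i$ are affine isometries.

\begin{thm}\label{rec}
A recurrent sequential cyclic scheme is universal if and only if the set
$E=\{n:\alpha_n<2\}$ has no finite obstruction.
\end{thm}
\begin{proof}
Given a finite obstruction, let $\sigma_i$ permute the standard basis $(e_\xi)$ of
$\mathbb R^X$, and let $C_i$ be its fixed subspace. Then $R_i=\sigma_i$. For
$n\in E$ we have $e_{\xi_{n-1}}\in C_{[n]}$. Hence $x^{(n)}=e_{\xi_n}$ is a periodic
nonconstant orbit, and the scheme is not universal. The converse follows from the
next two lemmas.

\begin{lem}\label{aff}
If a recurrent sequential cyclic scheme does not converge for some family in
$\mathbb R^d$, then $E$ has an affine obstruction in $\mathbb R^d$.
\end{lem}
\begin{proof}
There is an orbit with no cluster point in $C$. Passing to a subsequence of $m_k$,
we may assume that $x^{(m_k)}\to\xi_0$. Let $\sigma_i=2P_{F_i}-I$, with $F_i$ as in
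Proposition \ref{limit}. By that proposition and induction on $n$,
$$x^{(m_k+n)}\to\xi_n:=R_{[n]}\xi_{n-1}=\sigma_{[n]}(\xi_{n-1}).$$
By (\ref{id}) we have $\varepsilon_md^2(x^{(m-1)},C_{[m]})\to0$. If $n\in E$, then
$\varepsilon_{m_k+n}\to2-\alpha_n>0$. Thus $\xi_{n-1}\in C_{[n]}$ and
$\xi_n=\xi_{n-1}$. The sequence is nonconstant, since otherwise $\xi_0\in C$.
\end{proof}

\begin{lem}\label{modp}
If $E$ has an affine obstruction, then it has a finite one.
\end{lem}
\begin{proof}
We use Malcev's reduction to a finite field \cite{M}. Let $a$ be a nonzero
coordinate of some difference $\xi_n-\xi_{n-1}$. Consider the subring
$\Lambda\subset\mathbb R$ generated by $1$, $1/a$, the coordinates of $\xi_0$ and
the coefficients of the affine maps $\sigma_i$. All $\xi_n$ lie in $\Lambda^d$. The
quotient $\mathbb F$ of $\Lambda$ by a maximal ideal is a field which is finitely
generated as a ring, hence finite. Reduce the $\sigma_i$ and the $\xi_n$ to
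$\mathbb F^d$. All equalities in the definition of an obstruction are preserved.
The sequence remains nonconstant, because $a$ is a unit of $\Lambda$.
\end{proof}

This completes the proof of Theorem \ref{rec}.
\end{proof}

\begin{cor}\label{beatty}
For a real number $\tau\ge2$ let $E_\tau=\{\lfloor k\tau\rfloor:k\ge1\}$. For $N=2$
the scheme $\mathcal S(E_\tau)$ is universal if and only if $\tau$ is not an
integer. For $N\ge3$ it is universal if and only if $\tau$ is irrational.
\end{cor}
\begin{proof}
Let $N=2$. If $\tau$ is an integer, then $\pi/\tau$ is a resonance. Otherwise both
gaps $\lfloor\tau\rfloor$ and $\lfloor\tau\rfloor+1$ occur infinitely often, and
Corollary \ref{gaps} applies.

Let $N\ge3$ and let $\tau$ be irrational. Then the multiples of $\tau$ are dense
modulo every positive integer $q$. Given $j$, there are arbitrarily large $l$ such
that $l\tau$ exceeds a multiple $m$ of $N$ by so little that
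$$\lfloor(l+k)\tau\rfloor=m+\lfloor k\tau\rfloor,\qquad0\le k\le j.$$
So the scheme is recurrent. Also $E_\tau$ meets every residue class modulo every
$q$. Hence a periodic sequence with $\xi_n=\xi_{n-1}$ for $n\in E_\tau$ is
constant. By Theorem \ref{rec} the scheme is universal.

If $\tau$ is rational, then $E_\tau$ has a period $q\ge2N$ divisible by $N$, and
contains no two consecutive integers. Let $m_1<m_2<\ldots$ be the positive
integers outside $E_\tau$, and let $l\ge3$ be their number in one period. Since
$m_{j+1}-m_j\in\{1,2\}$ and $N\ge3$, the indices $[n]$ for $m_j\le n\le m_{j+1}$ are
distinct. On $X=\mathbb Z_l$ let $\sigma_i$ interchange $j-1$ and $j$ whenever
$[m_j]=i$, and fix all other points. These transpositions are disjoint. The
sequence given by $\xi_0=0$ and $\xi_n=j\bmod l$ for $m_j\le n<m_{j+1}$ completes a
finite obstruction.
\end{proof}

For two sets, convergence in the plane implies convergence in every finite
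dimension. For three sets no dimension has this property.

\begin{thm}\label{dim}
Let $N\ge3$ and $d\ge1$. There is a periodic sequential scheme with
$\alpha_n\in\{1,2\}$ which converges for every family of $N$ sets in $\mathbb R^d$,
but does not converge for some $N$ linear subspaces of a Euclidean space of higher
dimension.
\end{thm}
\begin{proof}
Fix an irrational $\tau>2$ and rationals $\tau_j>2$ tending to $\tau$. Each scheme
$\mathcal S(E_{\tau_j})$ is periodic. By Corollary \ref{beatty} and the proof of
Theorem \ref{rec}, it fails for some linear subspaces. It suffices to show that
one of these schemes converges for every family in $\mathbb R^d$.

Suppose not. By Lemma \ref{aff} each $E_{\tau_j}$ has an affine obstruction
$\sigma_{i,j}$, $\xi_{n,j}$ in $\mathbb R^d$. The sequence $\xi_{n,j}$ is
nonconstant, so $\xi_{0,j}$ is not fixed by all $\sigma_{i,j}$. After a
translation and a dilation we may assume that
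$$\xi_{0,j}=0,\qquad\max_i\|\sigma_{i,j}(0)\|=1.$$
The linear parts are orthogonal matrices. Along a subsequence the maps
$\sigma_{i,j}$ therefore converge to affine isometries $\sigma_i$ with
$\sigma_i^2=\mathrm{id}$ and $\max_i\|\sigma_i(0)\|=1$. The limits
$\xi_n=\lim_j\xi_{n,j}$ satisfy $\xi_n=\sigma_{[n]}(\xi_{n-1})$. They are not all
equal, since some $\sigma_i$ moves $\xi_0=0$. For each $k$ we have
$\lfloor k\tau_j\rfloor=\lfloor k\tau\rfloor$ when $j$ is large, so
$\xi_n=\xi_{n-1}$ for $n\in E_\tau$. By Lemma \ref{modp} the set $E_\tau$ has a
finite obstruction. This was excluded in the proof of Corollary \ref{beatty}.
\end{proof}

\noindent{\bf Remark.} For $N\ge3$ and parameters which are not recurrent, we do
not know whether convergence for all linear subspaces implies that a sequential
cyclic scheme is universal.

\end{document}
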